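# Perpetual secret key authentication and perfect secrecy: a single-letter converse that is tight for four classes of channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source uses a secret key to authenticate messages over a noisy channel. An adversary hears each transmission through a second channel and may replace what the destination receives. We ask which message and authentication rates are possible when one finite key must serve for infinitely many rounds. We use the one-way, finite-alphabet model of Perazzone, Graves, Yu and Blum, in which the adversary observes only his own channel outputs.

We show that the best authentication rate is the capacity of the wiretap channel with exactly zero leakage, and we give a single-letter outer bound for every pair of channels. This bound is the capacity region in four cases:

- a deterministic main channel, when the convex hull of the adversary's output distributions is a simplex (in particular, for any binary-output adversary);
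- any main channel, when the adversary's distinct output distributions are linearly independent;
- symmetric hard-decision receivers, when the destination is at least as reliable as the adversary at every signal level and one level is noiseless;
- a noiseless main channel against additive noise of Paley type, where the best authentication rate is the logarithm of a Lovász number.

The main tool turns security for one round against a sharper adversary into security for all rounds against the actual one. The bound is not tight for every pair, and we do not obtain a general single-letter formula.

## I. Introduction

Over a noiseless channel, authentication wears out a key. Each tag must depend on the key to convince the destination, and the adversary reads the same tag. After $j$ messages he can forge with probability at least $2^{-H(K)/(j+1)}$ [3], [4]. One of the main attractions of physical layer authentication is that noise slows this process.

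Lai, El Gamal and Poor [5] showed that a positive secrecy capacity lets one key protect any fixed number of messages. Chen, Jiang and Qin [6] treated polynomially many messages in a related model. Perazzone, Graves, Yu and Blum [1] let the security level grow with the block length. They gave an inner bound on the message, authentication and key rates for each fixed number of rounds. Their companion paper [2] found the exact one-round region under a metric that disregards rare behaviour of the adversary's channel.

In all of these results the block length is chosen after the number of rounds. A deployed system fixes its packet length and key first, and then keeps transmitting. The finite life of a key is also a stated reason for studying keyless schemes [7]. We therefore ask for the capacity region of the model of [1] when the key is never replaced.

This question leads to the wiretap channel under Shannon's original criterion [8], that the secret be exactly independent of the eavesdropper's observation. Secrecy capacity [9] asks only that the leakage vanish in the limit. Exact secrecy has been studied for steganography [12] and for channels without a probabilistic description [13]. The closest work is on perfect privacy [10], [11], which gives a feasibility condition and solves the one-letter problem. We know of no earlier determination of the zero-leakage capacity of a discrete memoryless wiretap channel on which the one-letter solution is suboptimal.

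Our outer bound is the divergence from the main channel to those channels that are linear images, possibly with negative coefficients, of the adversary's channel. We prove that it is tight for the four classes listed in the abstract. Three of these proofs use a construction that removes leakage exactly. That construction also gives a new meaning to the average metric of [1]. For a class of adversaries that includes all those with binary output, perpetual authentication is equivalent to *one* round of average authentication against an explicit sharper channel. The fourth proof is a Fourier dual of the solution of Shannon's pentagon problem.

Section II sets up the problem and Section III describes the earlier methods that we use. Section IV states the results, and Section V gives examples, including one where the outer bound is loose. The theorems are proved in the appendices.

## II. Formulation

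### A. Notation

Alphabets are finite and logarithms are to base two. The sets $\mathcal P(\mathcal X)$ and $\mathcal P(\mathcal Y|\mathcal X)$ consist of distributions and channels. Bold face denotes sequences of length $n$ and memoryless extensions, so that $\mathbf q(\mathbf z|\mathbf x)=\prod_i q(z_i|x_i)$.

A channel acts linearly on signed measures by $q\rho(z)=\sum_x q(z|x)\rho(x)$. Its kernel and rank are those of this linear map, and juxtaposition denotes composition. We write $\|\cdot\|$ for the $\ell_1$ norm.

Entropy is $\mathbb H$. Mutual information is $\mathbb I(t,\rho)$ for a channel and an input distribution, and $\mathbb I(U;Y)$ for random variables. The capacity of $t$ is $C(t)$. We also write
$$\mathbb D(t\|v|\rho)=\sum_{x,y}\rho(x)t(y|x)\log\frac{t(y|x)}{v(y|x)}.$$
The binary entropy and divergence are $h$ and $d$. A binary symmetric channel with crossover probability $a$ is a BSC$(a)$.

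### B. Model

We keep the model and the names used in [1]. Alice is connected to Bob by $t\in\mathcal P(\mathcal Y|\mathcal X)$, where $C(t)>0$, and to the adversary Gríma by $q\in\mathcal P(\mathcal Z|\mathcal X)$. Alice and Bob share a key $K$, uniform on $\mathcal K$.

In round $i$, Alice has a fresh message $M_i$, uniform on $\mathcal M$. She draws her input from $f_i(\cdot|M_i,K)\in\mathcal P(\mathcal X^n)$, and Gríma receives $\mathbf Z_i$ through $\mathbf q$. If Gríma does not interlope, Bob receives the output of $\mathbf t$. Otherwise Bob receives a sequence that Gríma chooses on the basis of $\mathbf Z_1,\dots,\mathbf Z_i$. Bob's decoder $\varphi_i(\cdot|\mathbf y,K)$ either outputs a message or rejects.

Gríma knows the code. He is not told the messages or Bob's decisions, and there is no feedback to Alice.

### C. Operational Definitions

Let $\varepsilon_i$ be the probability that Bob fails to output $M_i$ when Gríma does not interlope in round $i$. Let $\omega_i$ be the largest probability with which Gríma can make Bob output a message other than $M_i$.

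**Definition 1.** Let $j_n\in\{1,2,\dots,\infty\}$. A triple $(r,\alpha,\kappa)$ with $r>0$ and $\alpha,\kappa\ge0$ is *achievable for $j_n$ rounds* if there is a sequence of codes with
$$|\mathcal M|\ge 2^{nr-o(n)},\qquad |\mathcal K|\le 2^{n\kappa+o(n)},\qquad \sup_{i\le j_n}\omega_i\le 2^{-n\alpha+o(n)},\qquad \sup_{i\le j_n}\varepsilon_i\to0 .$$
The *perpetual authentication capacity region* $\mathcal C_\infty(t,q)$ consists of the triples achievable for $j_n=\infty$.

Here $\kappa$ measures the whole key and is not divided by the number of rounds. For $j_n=1$ the definition gives the points with $r>0$ of the region $\mathcal C_{\mathrm{AA}(1)}(t,q)$ of [1].

A *scheme* consists of a key distribution $p_K$ on any finite set, one encoder $f$ and one decoder $\varphi$. It may have only one message. We write $\varepsilon$ for its error probability and $\mu_k$ for the distribution of $\mathbf X$ given $K=k$, averaged over the message. Its *impersonation probability* is
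$$\delta=\max_{\mathbf y}\sum_k p_K(k)\,\varphi(\mathcal M|\mathbf y,k).$$

**Definition 2.** A scheme is *leak-free* if $\mathbf q\mu_k$ does not depend on $k$. The set $\mathcal L(t,q)$ consists of the non-negative pairs $(r,\alpha)$ for which there are leak-free schemes with $|\mathcal M|\ge2^{nr-o(n)}$, $\delta\le2^{-n\alpha+o(n)}$ and $\varepsilon\to0$.

**Definition 3.** The *perfect secrecy capacity* $C_0(t,q)$ is the supremum of the rates of keyless wiretap codes whose error probability vanishes and whose uniform message is exactly independent of $\mathbf Z$.

## III. Prior methods

### A. Lai's strategy and Maurer's bound

Lai et al. [5] send the key as the confidential message of a wiretap code, and Bob accepts if he decodes his own key. The codes of [1] refine this strategy. We use it too, but we cannot tolerate any residual leakage.

Our converses start from Maurer's view of verification as a hypothesis test [4], together with his use of the chain rule across rounds. Divergences to the set of distributions that an adversary can simulate also occur in keyless authentication [21].

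### B. Perfect privacy

Calmon, Makhdoumi and Médard [10] related the feasibility of perfect privacy to linear dependence among conditional distributions. Rassouli and Gündüz [11] expressed the best one-letter utility as a linear program. The positivity criterion in Theorem 5 is the channel version of their condition.

### C. Exact synthesis and maximal leakage

In exact distribution synthesis [14], [15], an approximation that lies pointwise below a target is completed by a rare correction step. We borrow this device. In our setting the correction must pass through Gríma's channel, and the target must lie above the output distributions of all keys at once.

The mass of the smallest such target is the exponential of the maximal leakage [16]. It is proportional to the eavesdropper's probability of guessing a uniform key, which is studied for random codes in [1] and [17].

### D. The pentagon

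Shannon [18] gave a two-letter zero-error code for the pentagon, and Lovász [19] proved it optimal. Part (d) of Theorem 8 uses their code and their certificate with symbols and frequencies exchanged, in the manner of Delsarte's duality between codes and designs [20].

## IV. Main Contributions

The first result reduces perpetual authentication to exact secrecy.

**Theorem 4.** *For every $q$ there is a finite constant $c(q)$ such that, for every $t$, every $c>c(q)$ and every non-negative triple with $r>0$, the following are equivalent:*

1. *$(r,\alpha,\kappa)\in\mathcal C_\infty(t,q)$;*
2. *$(r,\alpha,\kappa)$ is achievable for $\lceil2^{cn}\rceil$ rounds;*
3. *$(r,\alpha)\in\mathcal L(t,q)$ and $\alpha\le\kappa$.*

*Moreover, the supremum of $\alpha$ over $\mathcal C_\infty(t,q)$ is*
$$C_0(t,q)=\sup_{\ell\ge1}\ \frac1\ell\ \sup_{p_{UX^\ell}:\ \mathbb I(U;Z^\ell)=0}\mathbb I(U;Y^\ell). \tag{1}$$

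The proof is in Appendix B. At given rates, then, a key can either be made to last forever or lasts for at most exponentially many rounds. A key rate larger than $\alpha$ does not help it last forever.

Formula (1) involves unboundedly many letters. For a single-letter bound, define
$$\mathcal V(q)=\{v\in\mathcal P(\mathcal Y|\mathcal X):\ker q\subseteq\ker v\},\qquad \mathbb T(t,q|\rho)=\min_{v\in\mathcal V(q)}\mathbb D(t\|v|\rho).$$
The minimization is a convex program. Let $\mathcal R(t,q)$ be the set of non-negative triples with $r>0$ that satisfy
$$r+\alpha\le\mathbb I(t,\rho),\qquad \alpha\le\mathbb T(t,q|\rho),\qquad \alpha\le\kappa \tag{2}$$
for some $\rho\in\mathcal P(\mathcal X)$.

**Theorem 5.** *For every pair of channels, $\mathcal C_\infty(t,q)\subseteq\mathcal R(t,q)$ and*
$$C(t)-\log\operatorname{rank}(q)\ \le\ C_0(t,q)\ \le\ \sup_\rho\mathbb T(t,q|\rho).$$
*Furthermore, $C_0(t,q)>0$ if and only if $\ker q\not\subseteq\ker t$.*

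The proof is in Appendix C. The set $\mathcal V(q)$ can contain channels much better than $q$. The reason is that repeated observation lets Gríma learn a distribution, and on distributions he can undo any invertible noise. The next definition removes that noise.

**Definition 6.** Let $\mathcal S\subseteq\mathcal X$ contain one input for each vertex of the convex hull of $\{q(\cdot|x):x\in\mathcal X\}$. A *sharpening* of $q$ is a channel $q^*\in\mathcal P(\mathcal S|\mathcal X)$ such that
$$q(\cdot|x)=\sum_{s\in\mathcal S}q^*(s|x)\,q(\cdot|s)\quad\text{for all }x .$$
We call $q$ *simplicial* if the convex hull is a simplex.

A sharpening always exists. If $q$ is simplicial, the vectors $q(\cdot|s)$ are linearly independent. The sharpening is then unique, and $\ker\mathbf q=\ker\mathbf q^*$ at every block length. Every binary-output channel is simplicial.

**Theorem 7.** *Let $t$ and $q$ be arbitrary, let $q^*$ be a sharpening of $q$, and let $r>0$. Then*
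$$(r,\alpha,\alpha)\in\mathcal C_{\mathrm{AA}(1)}(t,q^*)\quad\Longrightarrow\quad(r,\alpha,\alpha)\in\mathcal C_\infty(t,q).$$
*If $q$ is simplicial, the two statements are equivalent.*

The proof is in Appendix D. Alice cannot remove probability from an output of Gríma's channel. She can only add probability to it under the other keys. Her cost is therefore governed by the maximum over keys at every output, however unlikely that output is. This sensitivity to rare outputs is the feature of the average metric that prompted the change of metric in [2]. For a simplicial adversary, it is exactly what perpetual security requires.

We now come to the exact regions.

**Theorem 8.** *We have $\mathcal C_\infty(t,q)=\mathcal R(t,q)$ and $C_0(t,q)=\sup_\rho\mathbb T(t,q|\rho)$ in each of the following cases.*

*(a) The channel $t$ is deterministic and $q$ is simplicial.*

*(b) The channel $t$ is arbitrary, and the distinct vectors among the $q(\cdot|x)$ are linearly independent.*

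*(c) An input consists of a level $a\in\mathcal A$ and a bit. Bob and Gríma see only the bit, through a BSC$(t_a)$ and a BSC$(q_a)$ respectively. Here $t_a\le q_a\le1/2$ for all $a$, and $q_a=0$ for some $a$. The region is the union over $\sigma\in\mathcal P(\mathcal A)$ of the sets*
$$r+\alpha\le1-\sum_a\sigma(a)h(t_a),\qquad \alpha\le\sum_a\sigma(a)\,d(t_a\|q_a),\qquad\alpha\le\kappa. \tag{3}$$

*(d) All alphabets are $\mathbb Z_p$ for a prime $p\equiv1\pmod4$, the channel $t$ is noiseless, and $q(z|x)=g(z-x)$. The Fourier transform $\hat g$ is non-zero exactly at $0$ and at the quadratic residues. The region is*
$$r+\alpha\le\log p,\qquad\alpha\le\tfrac12\log p,\qquad\alpha\le\kappa. \tag{4}$$

The proof is in Appendix E. It also gives two closed forms.

**Corollary 9.** *(i) If $t$ is noiseless and $q$ is simplicial, then*
$$C_0(t,q)=\log\max_{\xi\in\mathcal P(\mathcal S)}\ \sum_{x}\ \min_{s:\,q^*(s|x)>0}\frac{\xi(s)}{q^*(s|x)}. \tag{5}$$

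*(ii) Suppose Bob and Gríma each see the sign of a real input plus centred Gaussian noise, with standard deviations $0<\sigma_t<\sigma_q$. Let $Q$ be the standard Gaussian tail function. The supremum of $C_0$ over all finite constellations, with no power constraint, is*
$$\sup_{x>0}\ d\big(Q(x/\sigma_t)\,\big\|\,Q(x/\sigma_q)\big).$$

## V. Examples

**Binary symmetric channels.** The examples in [1] take $q$ to be a BSC$(b)$. For $b<1/2$ this channel is invertible, so $C_0=0$. Appendix B gives $c(q)=2\log\frac{2}{1-2b}$. Hence no positive authentication rate survives $2^{cn}$ rounds when $c>c(q)$, however good the main channel is.

**A binary-output adversary.** Let $t$ be noiseless on four inputs, and let the four probabilities $q(1|x)$ be distinct and equally spaced. Sharpening moves them to $0,\frac13,\frac23,1$. The sum in (5) is piecewise linear in $\xi$. It equals $1$ at the endpoints and $5/2$ at both breakpoints, so $C_0=\log(5/2)$.

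This value does not depend on the spacing. By contrast, the ordinary secrecy capacity tends to two bits as the spacing shrinks.

**The pentagon.** Let $t$ be noiseless on $\mathbb Z_5$, and let
$$q(z|x)=\tfrac15\Big(1+\gamma\cos\tfrac{2\pi(z-x)}5\Big),\qquad0<\gamma\le1 .$$
The vectors $q(\cdot|x)$ form a regular pentagon, and Theorem 8(d) gives $C_0=\frac12\log5$.

No one-letter choice in (1) attains this value. To see this, take the channel $v$ of Appendix E-D. It has $v(x|x)=1/\sqrt5$, and $v(x|x')=0$ exactly when $x-x'=\pm2$. If $U$ is independent of $Z$, then $\bar v=v\,p_{X|U=u}$ does not depend on $u$, and
$$\mathbb I(U;X)\le\mathbb E\log\frac{p(X|U)}{\bar v(X)}\le\tfrac12\log5 .$$
Equality would force each $p_{X|U=u}$ to be supported on the endpoints of a diagonal. These distributions have a common barycentre, and a point lies on at most two diagonals. There would then be at most two such distributions, giving $\mathbb I(U;X)\le1$, a contradiction.

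**The Lovász number.** Take a noiseless $t$ and any additive noise $g$ on $\mathbb Z_m$. Let $G$ be the graph that joins distinct frequencies $\xi,\xi'$ when $\hat g(\xi-\xi')\ne0$. If $\theta$ is a distribution whose transform vanishes wherever $\hat g$ does, then $v(y|x)=\theta(y-x)$ lies in $\mathcal V(q)$. Hence $C_0\le-\log\theta(0)$.

Averaging the semidefinite program of [19, Theorem 4] over translations gives $\vartheta(\bar G)=m\max_\theta\theta(0)$. Since $G$ is vertex-transitive, $\vartheta(G)\vartheta(\bar G)=m$ [19, Theorem 8]. Therefore $C_0\le\log\vartheta(G)$. Theorem 8(d) shows that equality holds for the Paley graphs of prime order.

**A pair for which the outer bound is loose.** On the inputs $\{0,1\}$, let $t$ be a BSC$(1/4)$ and let $q$ erase with probability $2/3$. This erasure channel is less noisy than the BSC, but the BSC is not a degraded version of it [24, Example 5.4]. For each of Gríma's three outputs $z$, add an input $s_z$ that gives him $z$ with certainty and gives Bob a fair bit.

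Each $v\in\mathcal V(q)$ is now $q$ followed by the channel $z\mapsto v(\cdot|s_z)$. Thus $\mathbb T(t,q|\rho)>0$ for $\rho$ uniform on $\{0,1\}$, and $\mathcal R(t,q)$ has points with $r+\alpha=C(t)$ and $\alpha>0$.

None of these points is achievable. Consider leak-free schemes with $r+\alpha=C(t)$, and let $\rho_n$ be their average input distributions. Since $\mathbb I(t,\rho)\le\rho(\{0,1\})C(t)$, inequality (9) below forces $\rho_n(\{0,1\})\to1$. The Csiszár–Körner identity [25, Lemma 17.12] gives
$$\tfrac1n\big[\mathbb I(K;\mathbf Y)-\mathbb I(K;\mathbf Z)\big]=\mathbb I(U;Y|W)-\mathbb I(U;Z|W)$$
for a Markov chain $(W,U)-X-(Y,Z)$ with $X\sim\rho_n$.

Replace $X$ by $0$ whenever $X\notin\{0,1\}$. By Fano's inequality this changes the right side by $o(1)$, and by the less noisy property it makes the right side non-positive. Hence $\mathbb I(K;\mathbf Y)=o(n)$, and (7) below gives $\alpha=0$.

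## Appendix A. Code construction primer

**Lemma 10.** *Let $\xi_1,\dots,\xi_L$ be independent, take values in $[0,1]$, and have means at most $m$. For $0<\eta\le1$ and $u>0$,*
$$\Pr\Big(\sum_l\xi_l>(1+\eta)Lm+u\Big)\le e^{-\eta u}.$$

*Proof.* We have $\mathbb Ee^{\eta\xi_l}\le1+(e^\eta-1)m\le e^{\eta(1+\eta)m}$. Apply Markov's inequality to $e^{\eta\sum_l\xi_l}$. ∎

**Lemma 11.** *Suppose a randomized test accepts with probability at least $1-\varepsilon$ under $P$ and at most $\delta\le1$ under $P'$. Then $(1-\varepsilon)\log(1/\delta)\le\mathbb D(P\|P')+1$.*

*Proof.* Combine data processing with the inequality $d(a\|b)\ge a\log(1/b)-1$. ∎

**Lemma 12.** *The set $\mathcal L(t,q)$ is closed and convex, and contains $(C(t),0)$. A point of the set stays in it if either coordinate is decreased to a non-negative value.*

*Proof.* Closedness follows by a diagonal argument, and monotonicity from the definition. An ordinary channel code is a leak-free scheme with one key.

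For convexity, concatenate two leak-free schemes with independent keys, and accept only if both decoders accept. The result is leak-free. The message counts and the impersonation probabilities multiply, and the error probabilities at most add. ∎

**Lemma 13.** *Let a leak-free scheme have error probability $\varepsilon$ and impersonation probability at most $\delta\le1$. If $n$ is large in terms of $|\mathcal Y|$, there is a leak-free scheme with the same messages and a uniform key on $N=\lceil n^2/\delta\rceil$ values. Its error probability is at most $2\varepsilon$, and its impersonation probability is at most $3\delta$.*

*Proof.* Draw $K_1,\dots,K_N$ independently from $p_K$, and let the new key be an index into this list. By Lemma 10 with $\eta=1$ and $u=n^2$,
$$\sum_l\varphi(\mathcal M|\mathbf y,K_l)\le2N\delta+n^2\le3N\delta$$
for all $\mathbf y$, except with probability $|\mathcal Y|^ne^{-n^2}<1/2$. By Markov's inequality, the average error over the list exceeds $2\varepsilon$ with probability at most $1/2$. Some list therefore has both properties, and every list is leak-free. ∎

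## Appendix B. Proof of Theorem 4

Statement 1 implies statement 2 by definition.

### A. From a leak-free scheme to all rounds

Assume statement 3. Apply Lemma 13, taking $\delta$ to be the larger of $2^{-n\alpha}$ and the scheme's impersonation probability. The new key has rate $\alpha+o(1)$.

Use the resulting scheme in every round. Given $K=k$, the observations $\mathbf Z_1,\mathbf Z_2,\dots$ are independent, and their distribution does not depend on $k$. They are therefore independent of $K$. In every round Gríma's sequence is accepted with probability at most $3\delta$, which proves statement 1.

### B. From exponentially many rounds to a leak-free scheme

Choose a real matrix $B$ with $qBq=q$, and let $\beta$ be its largest absolute column sum. The $\ell_1$ operator norm of $B^{\otimes n}$ is then $\beta^n$. Set
$$c(q)=2\log(\beta|\mathcal X|).$$
Assume statement 2, and write $j=\lceil2^{cn}\rceil$, $\omega=\max_i\omega_i$ and $\varepsilon=\max_i\varepsilon_i$. For large $n$ we have $|\mathcal M|\ge2$.

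*Choosing a round and a history.* A value $\mathsf h$ of $(\mathbf Z_1,\dots,\mathbf Z_{i-1})$ defines a scheme, consisting of the posterior distribution of $K$, the encoder $f_i$ and the decoder $\varphi_i$. Call its error probability $\varepsilon(\mathsf h)$, its impersonation probability $\delta(\mathsf h)$, and the mutual information between its key and Gríma's output $I(\mathsf h)$.

Gríma may ignore $\mathbf Z_i$ and send the sequence that attains $\delta(\mathsf h)$. Bob's output is then independent of $M_i$, so
$$\omega\ge(1-|\mathcal M|^{-1})\,\mathbb E\,\delta(\mathsf h)\ge\tfrac12\mathbb E\,\delta(\mathsf h). \tag{6}$$
In round one, some pair $(\mathbf y,k)$ is accepted with probability at least $1-\varepsilon$. Thus (6) gives $2\omega\ge(1-\varepsilon)/|\mathcal K|$, and hence $\alpha\le\kappa$.

By the chain rule, some round $i\le j$ has $\mathbb E\,I(\mathsf h)\le j^{-1}\log|\mathcal K|$. Also $\mathbb E\,\varepsilon(\mathsf h)\le\varepsilon$. Three applications of Markov's inequality give a history with
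$$\varepsilon(\mathsf h)\le4\varepsilon,\qquad\delta(\mathsf h)\le8\omega,\qquad I(\mathsf h)\le4j^{-1}\log|\mathcal K| .$$

Fix this scheme, and let $\bar\mu$ be its input distribution. Discard the keys for which $\mathbb D(\mathbf q\mu_k\|\mathbf q\bar\mu)>8j^{-1}\log|\mathcal K|$. They have probability at most $1/2$. After renormalizing, the error probability is at most $8\varepsilon$ and the impersonation probability is at most $16\omega$. By Pinsker's inequality, every remaining key satisfies
$$\|\mathbf q(\bar\mu-\mu_k)\|\le4\sqrt{j^{-1}\log|\mathcal K|}.$$

*Removing the leakage.* Put $\Delta_k=B^{\otimes n}\mathbf q(\bar\mu-\mu_k)$. Then $\mathbf q\Delta_k=\mathbf q(\bar\mu-\mu_k)$. Channels preserve total mass, so $\Delta_k$ has total mass zero. Since $c>c(q)$ and $\log|\mathcal K|=O(n)$, for large $n$ we have
$$\|\Delta_k\|\le4\beta^n\sqrt{j^{-1}\log|\mathcal K|}\le n^{-1}|\mathcal X|^{-n}.$$
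Hence $u+n\Delta_k$ is a probability distribution, where $u$ is uniform on $\mathcal X^n$.

Modify the encoder so that, with probability $1/(n+1)$, it draws its input from this distribution. Gríma's output distribution becomes $(n\mathbf q\bar\mu+\mathbf qu)/(n+1)$ for every key. The error probability rises by at most $1/(n+1)$, and the impersonation probability is unchanged. This proves statement 3.

### C. The largest authentication rate

Let $A=\sup\{\alpha:(0,\alpha)\in\mathcal L(t,q)\}$, and let $A'$ be the right side of (1). By Lemma 12, the assumption $C(t)>0$ and the equivalence just proved, $A$ is the supremum of $\alpha$ over $\mathcal C_\infty(t,q)$.

Given a perfectly secret wiretap code with $N$ messages, use its message as the key and accept when the decoded value equals the key. This is a leak-free scheme with $\delta\le1/N$. Thus $C_0\le A$.

For any scheme, apply Lemma 11 to $p_{K\mathbf Y}$ and $p_Kp_{\mathbf Y}$, with Bob's acceptance as the test. This gives
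$$(1-\varepsilon)\log(1/\delta)\le\mathbb I(K;\mathbf Y)+1. \tag{7}$$
For leak-free schemes we may take $U=K$ in (1), so $A\le A'$.

Finally, suppose $U$ is independent of $Z^\ell$. Use an ordinary code for the channel from $U$ to $Y^\ell$. Every codeword gives Gríma the same product distribution. Thus $A'\le C_0$. ∎

## Appendix C. Proof of Theorem 5

### A. Outer bound

Let $(r,\alpha)\in\mathcal L(t,q)$. For the scheme of block length $n$, let $\rho_n$ be the average of the $n$ marginal distributions of $\mathbf X$.

If $v\in\mathcal V(q)$, then $v=Fq$ for some real matrix $F$. Therefore $\mathbf v\mu_k=F^{\otimes n}\mathbf q\mu_k$ does not depend on $k$.

Compare two distributions of $(M,K,\mathbf X,\mathbf Y)$, in which $\mathbf Y$ is produced from $\mathbf X$ by $\mathbf t$ and by $\mathbf v$ respectively. Their divergence is $n\mathbb D(t\|v|\rho_n)$. Under the first, Bob accepts with probability at least $1-\varepsilon$. Under the second, $\mathbf Y$ is independent of $K$, so he accepts with probability at most $\delta$. By Lemma 11,
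$$(1-\varepsilon)\log(1/\delta)\le n\,\mathbb D(t\|v|\rho_n)+1. \tag{8}$$

Under $p_{MK}\,p_{\mathbf Y}$, Bob outputs $M$ with probability at most $\delta/|\mathcal M|$. A second use of Lemma 11 gives
$$(1-\varepsilon)\log(|\mathcal M|/\delta)\le\mathbb I(M,K;\mathbf Y)+1\le n\,\mathbb I(t,\rho_n)+1. \tag{9}$$

Pass to a subsequence along which $\rho_n\to\rho$. Then (9) gives $r+\alpha\le\mathbb I(t,\rho)$, and (8) gives $\alpha\le\mathbb D(t\|v|\rho)$ for every strictly positive $v\in\mathcal V(q)$.

For a general $v\in\mathcal V(q)$, mix in the channel with uniform output, with weight $\gamma$. That channel lies in $\mathcal V(q)$, because vectors in $\ker q$ have total mass zero. Mixing raises the divergence by at most $-\log(1-\gamma)$. Letting $\gamma\to0$ gives $\alpha\le\mathbb T(t,q|\rho)$. Together with Theorem 4, this proves both upper bounds.

### B. Positivity

If $\ker q\subseteq\ker t$, then $t\in\mathcal V(q)$, and so $C_0=0$.

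Otherwise choose a vector in $\ker q\setminus\ker t$. Its positive and negative parts have equal mass. After normalization, they are two input distributions with the same output under $q$ and different outputs under $t$. Letting a fair bit $U$ choose between them makes (1) positive.

### C. The rank bound

Tverberg's theorem [22] states that any list of at least $(L-1)(D+1)+1$ points in $\mathbb R^D$ can be split into $L$ parts whose convex hulls share a point. Knill, Laflamme and Viola [23] used it in a similar way to construct quantum codes.

Take a code for $t$ with $N=2^{nC(t)-o(n)}$ codewords and vanishing maximal error. The corresponding distributions $\mathbf q(\cdot|\mathbf x)$ lie in an affine space of dimension $\operatorname{rank}(q)^n-1$. The codewords can therefore be split into at least $N/\operatorname{rank}(q)^n$ parts, each carrying a distribution that has the same image under $\mathbf q$. Using the index of the part as the message gives a perfectly secret code. ∎

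## Appendix D. Proof of Theorem 7

Subsections A to C prove the following finite-length statement.

**Lemma 14.** *Let $q^*$ be a sharpening of $q$. Consider a scheme with message set $\mathcal M$, error probability $\varepsilon$ and impersonation probability $\delta$, and put*
$$\lambda=\sum_{\mathbf s\in\mathcal S^n}\max_k\ \mathbf q^*\mu_k(\mathbf s). \tag{10}$$
*If $n$ is large in terms of $|\mathcal X|$, then for every integer $L\ge n^4\lambda$ there is a leak-free scheme with $L|\mathcal M|$ messages. Its error probability is at most $2\varepsilon+2L\delta+2/n$, and its impersonation probability is at most $2L\delta$.*

### A. Code construction

Let $\eta=1/n$, and define the probability distributions
$$\nu_k=\mathbf q^*\mu_k,\qquad\bar\nu=\sum_kp_K(k)\nu_k,\qquad\hat\nu=\lambda^{-1}\max_k\nu_k .$$
Call a tuple $(k_1,\dots,k_L)$ *balanced* if the function
$$\gamma=(1+\eta)\bar\nu+\eta\hat\nu-\frac1L\sum_{l}\nu_{k_l}$$
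is non-negative. Its total mass is $2\eta$.

Draw $K_1,\dots,K_L$ independently from $p_K$. If $\hat\nu(\mathbf s)=0$, then $\gamma(\mathbf s)=0$. Otherwise apply Lemma 10 with $\xi_l=\nu_{K_l}(\mathbf s)/(\lambda\hat\nu(\mathbf s))$ and $u=\eta L/\lambda$. This gives
$$\Pr(\gamma(\mathbf s)<0)\le e^{-\eta^2L/\lambda}\le e^{-n^2}.$$
By a union bound over $\mathbf s$, the tuple is balanced with probability at least $1/2$ for large $n$.

**Key.** The new key is $(K_1,\dots,K_L)$, conditioned on being balanced.

**Encoder.** A message is a pair $(l,m)$. With probability $1/(1+2\eta)$, Alice draws her input from $f(\cdot|m,k_l)$. Otherwise she makes a *correction*: she draws $\mathbf s$ from $\gamma/(2\eta)$ and transmits it. This is a valid input because $\mathcal S\subseteq\mathcal X$.

**Decoder.** Bob runs $\varphi(\cdot|\mathbf y,k_l)$ independently for every $l$. If exactly one run accepts, he outputs its index and its message. Otherwise he rejects.

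### B. Message error analysis

A correction occurs with probability at most $2\eta$. Consider a transmission without correction, and suppose first that the tuple is not conditioned. Run $l$ fails with probability $\varepsilon$. For $l'\ne l$, the key $K_{l'}$ is independent of $\mathbf Y$, so run $l'$ accepts with probability at most $\delta$.

Conditioning on balance at most doubles these probabilities. The total error is therefore at most $2\varepsilon+2L\delta+2\eta$.

### C. Authentication rate analysis

Before conditioning, a fixed $\mathbf y$ is accepted by some run with probability at most $L\delta$. After conditioning, the probability is at most $2L\delta$.

By the definition of a sharpening, $\mathbf q\mu_k=\mathbf q\nu_k$. Given any balanced tuple, Gríma's output distribution is therefore
$$\frac1{1+2\eta}\,\mathbf q\Big(\frac1L\sum_l\nu_{k_l}+\gamma\Big)=\frac{\mathbf q\big((1+\eta)\bar\nu+\eta\hat\nu\big)}{1+2\eta}.$$
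This does not depend on the tuple, which proves Lemma 14. ∎

### D. Proof of Theorem 7

Take one-round codes for $(t,q^*)$ that achieve $(r,\alpha,\alpha)$. Let $\omega$ be the probability of false authentication. For large $n$ we have $|\mathcal M|\ge4$ and $\varepsilon\le1/4$. If $\alpha=0$, fixing the key with the smallest error gives a leak-free scheme. Assume from now on that $\alpha>0$.

Let $\mathcal K'$ be the set of keys whose error probability is at most $1/2$. It contains at least half of the keys. Restrict the key to $\mathcal K'$. The resulting scheme has error probability at most $2\varepsilon$ and, by (6), impersonation probability at most $4\omega$. Let $\lambda$ be its value of (10).

Consider the following attack on the original code. On seeing $\mathbf s$, Gríma chooses the key in $\mathcal K'$ that maximizes $\mathbf q^*\mu_k(\mathbf s)$. This guess is right with probability $\lambda/|\mathcal K|$. He then draws a fresh uniform message $M'$ and simulates the encoder and the channel $\mathbf t$.

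Given a right guess, Bob outputs $M'$ with probability at least $1/2$, while $M'=M$ with probability at most $1/4$. Thus $\omega\ge\lambda/(4|\mathcal K|)$, and
$$\lambda\le4|\mathcal K|\,\omega\le2^{o(n)}.$$
Lemma 14 with $L=\lceil n^4\lambda\rceil$ now gives $(r,\alpha)\in\mathcal L(t,q)$. Theorem 4 completes the first assertion.

If $q$ is simplicial, then $\ker\mathbf q=\ker\mathbf q^*$, so $\mathcal L(t,q)=\mathcal L(t,q^*)$. By Theorem 4,
$$\mathcal C_\infty(t,q)=\mathcal C_\infty(t,q^*)\subseteq\mathcal C_{\mathrm{AA}(1)}(t,q^*).\qquad∎$$

## Appendix E. Proof of Theorem 8

By Theorem 4 and Appendix C-A, it suffices to show that $\mathcal L(t,q)$ contains every non-negative pair satisfying the first two inequalities of (2). Cases (a) to (c) use the following consequence of Lemma 14.

**Corollary 15.** *Let $q^*$ be a sharpening of $q$. Suppose there are codes for $t$ with vanishing error and with $N\ge2^{nR-o(n)}$ randomized codewords $\mu_1,\dots,\mu_N$, such that the quantity (10) is at most $2^{n\Lambda+o(n)}$. Then $\mathcal L(t,q)$ contains every non-negative pair with $r+\alpha\le R$ and $\alpha\le R-\Lambda$.*

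*Proof.* The code itself shows that $(R,0)\in\mathcal L(t,q)$. Now regard it as a one-message scheme whose key is the codeword index, and accept when the decoded index equals the key. Then $\delta\le1/N$.

For $0<\alpha<R-\Lambda$, Lemma 14 with $L=\lceil2^{n(R-\alpha)}\rceil$ gives $(R-\alpha,\alpha)\in\mathcal L(t,q)$. Lemma 12 gives the remaining pairs. ∎

### A. Deterministic main channels

Let $t$ map $x$ to $\tau(x)$. For $w:\mathcal X\to[0,\infty)$, put
$$\bar w(y)=\sum_{x:\tau(x)=y}w(x),\qquad m_w(s)=\max_y\sum_{x:\tau(x)=y}w(x)q^*(s|x).$$
Call $w$ *admissible* if $\sum_sm_w(s)\le1$.

*Codes from admissible weights.* Let $w$ be admissible, and let $\sigma\in\mathcal P(\mathcal Y)$ be supported where $\bar w>0$. Index the codewords by the sequences $\mathbf y$ of one type class, whose type tends to $\sigma$ and has the same support. To send $\mathbf y$, choose the symbols $x_i\in\tau^{-1}(y_i)$ independently, with probabilities $w(x_i)/\bar w(y_i)$.

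Bob receives $\mathbf y$ without error. Moreover,
$$\mathbf q^*\mu_{\mathbf y}(\mathbf s)\le\frac{\prod_im_w(s_i)}{\prod_i\bar w(y_i)}.$$
The denominator is constant on the type class, and the numerator sums over $\mathbf s$ to at most one. Corollary 15 therefore applies with $R=\mathbb H(\sigma)$ and $\Lambda=-\sum_y\sigma(y)\log\bar w(y)$. It gives all non-negative pairs with
$$r+\alpha\le\mathbb H(\sigma),\qquad\alpha\le\sum_y\sigma(y)\log\frac{\bar w(y)}{\sigma(y)}. \tag{11}$$

*Weights that meet the outer bound.* Fix $\rho$. For $V\in\mathcal P(\mathcal Y|\mathcal S)$, let $a_V(x)=\sum_sV(\tau(x)|s)q^*(s|x)$. Since $q$ is simplicial, $Vq^*\in\mathcal V(q)$. Also
$$\mathbb D(t\|Vq^*|\rho)=-\sum_x\rho(x)\log a_V(x).$$
Let $V$ minimize this expression. The minimum is finite, so $a_V>0$ on the support of $\rho$. Put $w=\rho/a_V$ on that support and $w=0$ elsewhere.

The derivative at $V$ in the direction of any other channel $V'$ is non-negative. This says that $\sum_xw(x)a_{V'}(x)\le1$. Choose $V'$ to map each $s$ to a value of $y$ that attains $m_w(s)$. The inequality then states that $w$ is admissible.

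With $\sigma=t\rho$, the log-sum inequality gives
$$\mathbb T(t,q|\rho)\le\sum_x\rho(x)\log\frac{w(x)}{\rho(x)}\le\sum_y\sigma(y)\log\frac{\bar w(y)}{\sigma(y)}. \tag{12}$$
Since $\mathbb I(t,\rho)=\mathbb H(\sigma)$, inequalities (11) and (12) prove case (a).

### B. Linearly independent output distributions

Here $q$ is simplicial and $q^*$ is deterministic. Fix $\rho$, and let $S$ be the output of $q^*$. The channel $v=p_{Y|S}\,q^*$ lies in $\mathcal V(q)$, where $p_{Y|S}$ is defined arbitrarily at values of probability zero. Hence $\mathbb T(t,q|\rho)\le\mathbb I(X;Y|S)$.

Use an ordinary superposition code [24, Chapter 5]. Its cloud centres $\mathbf s$ have rate tending to $\mathbb I(S;Y)$. Its satellites are drawn from $p_{X|S}$ and have rate tending to $\mathbb I(X;Y|S)$. Bob decodes both layers with vanishing error.

The channel $\mathbf q^*$ maps every satellite to its centre, so (10) is at most the number of centres. Corollary 15 with $R=\mathbb I(X;Y)$ and $\Lambda=\mathbb I(S;Y)$ proves case (b).

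### C. Hard-decision receivers

**Lemma 16.** *Suppose that, on some two inputs, $t$ acts as a BSC$(a)$ and a sharpening $q^*$ acts as a BSC$(b)$, with $a\le b\le1/2$. Then $\mathcal L(t,q)$ contains every non-negative pair with $r+\alpha\le1-h(a)$ and $\alpha\le d(a\|b)$.*

*Proof.* If $b=0$, this follows from Lemma 12. Otherwise put $R=1-h(a)$, and take reliable codes on the two inputs with $2^{nR-o(n)}\le N\le2^{nR}$ codewords.

Split the sum (10) according to whether $\mathbf s$ is within Hamming distance $an$ of some codeword. The Chernoff bound then gives
$$\lambda\le N\Pr\big(\mathrm{Bin}(n,b)\le an\big)+2^n\,b^{an}(1-b)^{(1-a)n}\le2\cdot2^{n(R-d(a\|b))}.$$
Apply Corollary 15. ∎

In case (c), take $v=q$ and use $\mathbb H(Y)\le1$. This shows that $\mathcal R(t,q)$ lies inside the union of the sets (3).

The level with $q_a=0$ supplies both vertices of the convex hull, so $q^*=q$. Write $C_a=1-h(t_a)$ and $d_a=d(t_a\|q_a)$, and note that $d_a\le d(t_a\|\frac12)=C_a$. By Lemma 16, the points $(C_a,0)$ and $(C_a-d_a,d_a)$ lie in $\mathcal L(t,q)$. Averaging them with weights $\sigma$ and using Lemma 12 gives every pair allowed by (3). This proves case (c).

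### D. Paley noise

Let $\zeta=e^{2\pi i/p}$, and let $\mathcal Q$ be the set of non-zero quadratic residues.

*Converse.* For $x\ne0$, the quadratic Gauss sum gives $\sum_{\xi\in\mathcal Q}\zeta^{\xi x}=(-1\pm\sqrt p)/2$, with the plus sign exactly when $x\in\mathcal Q$. Hence
$$\theta(x)=\frac1p\Big(1+\frac2{1+\sqrt p}\sum_{\xi\in\mathcal Q}\zeta^{\xi x}\Big)$$
is a probability distribution. It vanishes exactly on the non-residues, and $\theta(0)=1/\sqrt p$.

The transform of $\theta$ vanishes wherever $\hat g$ does, so $v(y|x)=\theta(y-x)$ lies in $\mathcal V(q)$. Thus $\mathbb T(t,q|\rho)\le\frac12\log p$ for every $\rho$, and $\mathcal R(t,q)$ lies inside (4).

*Achievability.* Fix a non-residue $a$. For a uniform message $m\in\mathbb Z_p$ and a uniform key $k\in\mathbb Z_p$, Alice sends $(m,am+k)$. Bob outputs $y_1$ if $y_2-ay_1=k$, and rejects otherwise. The error probability is zero, and $\delta=1/p$.

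Given $K=k$,
$$\mathbb E\,\zeta^{\xi_1Z_1+\xi_2Z_2}=\hat g(\xi_1)\,\hat g(\xi_2)\,\zeta^{\xi_2k}\;1\{\xi_1=-a\xi_2\}.$$
Since $-1$ is a residue, $-a$ is a non-residue. If $\xi_1=-a\xi_2\ne0$, one of $\xi_1,\xi_2$ is therefore a non-residue, and the expression vanishes. So $(Z_1,Z_2)$ is uniform for every key, and the scheme is leak-free.

Independent repetitions give $(\frac12\log p,\frac12\log p)\in\mathcal L(t,q)$. Lemma 12 gives every other pair allowed by (4). This proves case (d). ∎

### E. Proof of Corollary 9

(i) For noiseless $t$, a weight $w$ is admissible exactly when some $\xi\in\mathcal P(\mathcal S)$ satisfies $w(x)q^*(s|x)\le\xi(s)$ for all $x$ and $s$. The maximum in (5) is thus the largest total mass $W$ of an admissible weight.

Taking $\sigma=w/W$ in (11) gives $C_0\ge\log W$. The first constraint in (11) allows this, because $w\le1$ implies $\mathbb H(\sigma)\ge\log W$. Conversely, (12) and Jensen's inequality give $\mathbb T(t,q|\rho)\le\log W$ for every $\rho$.

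(ii) Taking $v=q$ in Theorem 5 gives the upper bound for every finite constellation. For the lower bound, use the constellation $\{\pm x,\pm A\}$ with $A>x$. On the inputs $\pm x$, the sharpening is a BSC with crossover probability
$$\frac{Q(x/\sigma_q)-Q(A/\sigma_q)}{1-2Q(A/\sigma_q)}.$$
As $A\to\infty$, this tends to $Q(x/\sigma_q)$, which lies strictly between $Q(x/\sigma_t)$ and $1/2$. Lemma 16 therefore applies for large $A$, and letting $A\to\infty$ proves the claim. ∎
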